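# Reduction of the sweeping process with arbitrary closed sets to an unconstrained stochastic differential inclusion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Haddad, Jourani and Thibault reduced the sweeping process with positively $\alpha$-far sets to an unconstrained differential inclusion. We remove their geometric assumption by adding to that inclusion a centered noise which vanishes on the moving set. For arbitrary closed sets moving absolutely continuously in a separable Hilbert space, every solution of the resulting stochastic inclusion almost surely solves the sweeping process with the Clarke normal cone. The noise has jumps in general, and can be taken Brownian when nearest points exist. The penalty coefficient is optimal. An example shows that a deterministic upper semicontinuous, convex compact valued inclusion of linear growth cannot in general give such a reduction for all initial points. In finite dimension, we deduce existence for arbitrary closed sets under mixed semicontinuous perturbations with linear growth.

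*Keywords:* Sweeping process; Clarke normal cone; distance function; exact penalization; stochastic differential inclusion; mixed semicontinuity.

*2020 Mathematics Subject Classification:* 34A60, 49J52, 60H10.

# 1 Introduction

The sweeping process goes back to J.J. Moreau [21], who studied it for convex sets $C(t)$ of a Hilbert space and $F=0$. Its perturbed form is

$$-\dot u(t)\in N(C(t),u(t))+F(t,u(t))\ \text{ a.e. } t\in[T_0,T],\qquad u(T_0)=u_0\in C(T_0), \tag{1.1}$$

where $N$ is the Clarke normal cone. A solution is an absolutely continuous mapping which satisfies (1.1) and the constraint $u(t)\in C(t)$ for all $t$.

Thibault [24] dealt with the constraint by passing to the unconstrained inclusion

$$-\dot u(t)\in m(t)\,\partial d(u(t),C(t))+F(t,u(t)),\qquad u(T_0)=u_0. \tag{1.2}$$

For uniformly prox-regular sets and a suitable $m$, *every* solution of (1.2) solves (1.1). Haddad, Jourani and Thibault [14] extended this reduction to positively $\alpha$-far sets, multiplying $m$ by $\alpha^{-2}$. Jourani and Vilches [19, 20] showed that this class contains the uniformly subsmooth sets and developed its existence theory. Further reductions, for prox-regular sets, cover state dependent processes [15] and Volterra processes [17, 18].

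To our knowledge, the $\alpha$-far property is the weakest geometric assumption under which the reduction has been proved with the Clarke subdifferential. It fails for two tangent discs, for the Cantor set, and for a set in which a round hole opens. In finite dimension it is not needed with the limiting subdifferential [14, Corollary 1]. The right-hand side is then nonconvex, however, and the usual existence theorems do not apply to it.

The purpose of this paper is a reduction for all closed sets which keeps the convex valued penalty term. Proposition 1 shows that no deterministic inclusion of the usual type achieves this. We therefore consider

$$dX_t\in-\big(m\,\partial d(X_t,C(t))+F(t,X_t)\big)\,dt+dM_t, \tag{1.3}$$

where $M$ is a centered noise whose size is controlled by $d(X_t,C(t))$. In finite dimension one can simply take $dM_t=d(X_t,C(t))\,dW_t$ with a Brownian motion $W$.

The unwanted solutions of (1.2) leave $C(t)$ along points where the distance function has short subgradients. The noise prevents a solution from spending time at these points. Every solution of (1.3) then stays in $C(t)$, so the noise vanishes along it and its paths solve the deterministic problem (1.1). This is proved in Section 3, in a separable Hilbert space, for sets with one-sided absolutely continuous motion. The coefficient $m$ is the same as for convex sets. The proof also gives the optimal coefficient in the deterministic theorem of [14].

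Section 4 applies the reduction in finite dimension. For merely closed sets, existence is known when $F=0$ [2, 8] and when $F$ is upper semicontinuous with convex values [24]. Lower semicontinuous and mixed semicontinuous perturbations, the latter in the sense of Tolstonogov [25], were treated for prox-regular sets in [11, 16] and for $\alpha$-far sets in [14, Theorem 3]. We remove the $\alpha$-far assumption from that theorem. We make no existence claim in infinite dimension.

Several ideas are borrowed. Selection of solutions by noise is classical for vanishing noise limits [1], although our reduction involves no limit. The Brownian case of the proof is related to the fact that the martingale part of a convex function of a continuous semimartingale does not depend on the chosen subgradient; see [3, 5, 13]. Lemma 2 adapts the idea of Bressan's directionally continuous selections [4].

# 2 Notation and preliminaries

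Throughout, $H$ is a separable real Hilbert space with closed unit ball $\mathbb B$, and $I=[T_0,T]$. Integrable functions on $I$ are taken finite and Borel.

For a nonempty closed set $S$, we write $\partial d(x,S)$ for the Clarke subdifferential of $d(\cdot,S)$ at $x$. It is a nonempty closed convex subset of $\mathbb B$, upper semicontinuous in $x$ for the weak topology on the values. It satisfies (see [7])

$$\mathbb R_+\,\partial d(x,S)\subset N(S,x)\qquad\text{for } x\in S. \tag{2.1}$$

The set $S$ is *proximinal* if every point of $H$ has a nearest point in $S$. Weakly closed sets and ball-compact sets are proximinal, and so is every nonempty closed set when $\dim H<\infty$.

The next notion was introduced in [14], after [12].

**Definition 1** *Let $\alpha\in]0,1]$ and $\rho\in]0,+\infty]$. The set $S$ is $\alpha$-far on the $\rho$-tube if $\|v\|\ge\alpha$ whenever $0<d(x,S)<\rho$ and $v\in\partial d(x,S)$.*

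We use three facts from [6, Chapter III].

- If $C$ has nonempty closed values and each $t\mapsto d(x,C(t))$ is Borel, then $C$ has a *Castaing representation*: a sequence of Borel selections $p_j$ with $\{p_j(t)\}_j$ dense in $C(t)$ for every $t$.
- On a complete probability space, a multimapping into $H$ with nonempty values and measurable graph has a measurable selection.
- The projection on $I$ of a set in $\mathcal L(I)\otimes\mathcal B(H)$ is Lebesgue measurable.

Filtered probability spaces $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$ satisfy the usual conditions. Wiener processes and Poisson measures are adapted, and their increments after time $s$ are independent of $\mathcal F_s$. For $H$-valued stochastic integrals and the Itô isometry we refer to [22].

# 3 Reduction theorem

Let $C:I\rightrightarrows H$ have nonempty closed values and let $u_0\in C(T_0)$. We consider two assumptions. The first is used only for the reduction without noise.

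$(\mathbf H_1)$: there are $\alpha\in]0,1]$ and $\rho>0$ such that every $C(t)$ is $\alpha$-far on the $\rho$-tube.

$(\mathbf H_2)$: there is $a\in L^1(I,\mathbb R_+)$ such that

$$d(x,C(t))\le d(x,C(s))+\int_s^t a\qquad\text{for all } x\in H \text{ and } s\le t \text{ in } I.$$

Assumption $(\mathbf H_2)$ is the one-sided form of the one in [14], where $a=|\dot\zeta|$. It makes $d(x,C(t))-\int_{T_0}^t a$ nonincreasing in $t$. Hence $(t,x)\mapsto d(x,C(t))$ is Borel. The Clarke directional derivatives of $d(\cdot,C(t))$ are obtained from this function by countable operations, so $(t,x)\mapsto\partial d(x,C(t))$ has a Borel graph. Also, $d(x,C(t))\le\|x-u_0\|+\|a\|_{L^1}$.

We study adapted càdlàg processes $X$, on any filtered probability space, such that

$$X_t=u_0-\int_{T_0}^t(m_sv_s+z_s)\,ds+M_t,\qquad v_t\in\partial d(X_t,C(t))\quad dt\otimes\mathbb P\text{-a.e.} \tag{3.1}$$

Here $m\ge0$, $v$ and $z$ are progressively measurable, and $\int_I(m_s+\|z_s\|)\,ds<\infty$ almost surely. No constraint is placed on $X$. The term $M$ is either zero or one of the following noises.

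**Brownian noise.** Let $W$ be a Wiener process in $H$ whose covariance $Q$ is injective and of trace class. Put

$$M_t=\int_{T_0}^t d(X_s,C(s))\,dW_s. \tag{3.2}$$

**Cauchy noise.** Fix $r_0\in]0,1]$ and let $\nu(dr)=r^{-2}dr$ on $\Lambda=[-r_0,r_0]\setminus\{0\}$. Let $\Pi$ be a Poisson measure on $I\times\Lambda$ with intensity $dt\otimes\nu$, and let $\tilde\Pi=\Pi-dt\otimes\nu$. Thus $\Pi$ records the small jumps of a scalar Cauchy process.

Fix a Castaing representation $(p_j)$ of $C$. Set $c(t,x,r)=0$ if $x\in C(t)$. Otherwise set

$$c(t,x,r)=r\,(p_j(t)-x),$$

where $j$ is the least index with $\|x-p_j(t)\|<(1+r^2)\,d(x,C(t))$. Put

$$M_t=\int_{]T_0,t]\times\Lambda}c(s,X_{s-},r)\,\tilde\Pi(ds,dr). \tag{3.3}$$

The coefficient $c$ is Borel and odd in $r$, and

$$\|c(t,x,r)\|\le2|r|\,d(x,C(t)),\qquad \int_\Lambda\|c(t,x,r)\|^2\,\nu(dr)\le8r_0\,d^2(x,C(t)). \tag{3.4}$$

Moreover, $x\mapsto c(t,x,\cdot)$ is continuous from $H$ into $L^2(\nu;H)$. At points of $C(t)$ this follows from (3.4). At any other point, the index $j$ is locally constant in $x$ for all but countably many $r$, and dominated convergence applies. Both noises can be made arbitrarily small through the choice of $Q$ or $r_0$.

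We begin with a deterministic lemma. Like [14, Lemma 1], it rests on the convexity of $\|\cdot\|^2-d^2(\cdot,S)$, an observation due to Asplund.

**Lemma 1** *Let $S\subset H$ be nonempty and closed, $x\in H$, $\delta=d(x,S)$ and $v\in\partial d(x,S)$. Define*

$$B(h)=\delta^2+2\delta\langle v,h\rangle+\|h\|^2-d^2(x+h,S).$$

*Then, for all $h,k\in H$ and $p\in S$:*

*(i) $B(h)\ge0$;*

*(ii) $|B(h)-B(k)|\le(4\delta+2\|h\|+2\|k\|)\,\|h-k\|$;*

*(iii) $B(h)\ge\delta^2-\|x-p\|^2+2\langle\delta v-(x-p),h\rangle$.*

**Proof.** The function

$$\psi(y)=\|y\|^2-d^2(y,S)=\sup_{p\in S}\big(2\langle y,p\rangle-\|p\|^2\big)$$

is convex and continuous. Clarke's chain and sum rules [7, Section 2.3] give $2x-2\delta v\in\partial\psi(x)$. Since $B(h)=\psi(x+h)-\psi(x)-\langle2x-2\delta v,h\rangle$, we get (i). Assertion (ii) holds because $\|v\|\le1$ and $d(\cdot,S)$ is $1$-Lipschitz. Assertion (iii) follows from $d(x+h,S)\le\|x+h-p\|$. $\square$

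We can now state the main result. The inequalities on $m$ are understood $dt\otimes\mathbb P$-almost everywhere.

**Theorem 1** *Assume $(\mathbf H_2)$ and let $X$ satisfy (3.1). Suppose that one of the following holds.*

*(a) $M$ is the Cauchy noise (3.3) and $m_t\ge a(t)+\|z_t\|$.*

*(b) The sets $C(t)$ are proximinal, $M$ is the Brownian noise (3.2), and $m_t\ge a(t)+\|z_t\|$.*

*(c) $(\mathbf H_1)$ holds, $M=0$, and $m_t\ge\alpha^{-2}a(t)+\alpha^{-1}\|z_t\|$.*

*Then, almost surely, $M\equiv0$, the path $X$ is absolutely continuous, $X_t\in C(t)$ for all $t\in I$, and*

$$-\dot X_t\in N(C(t),X_t)+z_t\qquad\text{for a.e. } t\in I.$$

**Proof.** In cases (a) and (b) put $\alpha=\rho=1$. In case (c) we may assume $\rho\le1$. Write

$$D_t=d(X_t,C(t)),\qquad b_t=-m_tv_t-z_t.$$

**Step 1: an inequality for the mean square distance.** Fix $L>0$ and let

$$\theta=T\wedge\inf\Big\{t\in I:\ D_t\ge\rho\ \text{ or }\ \int_{T_0}^t\|b_s\|\,ds\ge L\Big\}.$$

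This is a stopping time, by the début theorem. Put $\chi_t=\mathbf 1_{\{t<\theta\}}$ and $\varphi(t)=\mathbb E[\chi_tD_t^2]$. Then $\chi_tD_t\le1$ and $\varphi(T_0)=0$.

For $s<t=s+\tau$ in $I$, set

$$A=\int_s^t\chi b,\qquad Y=M_{t\wedge\theta}-M_{s\wedge\theta},\qquad \Delta=A+Y,\qquad \ell=\int_s^ta.$$

Thus $\Delta=X_{t\wedge\theta}-X_{s\wedge\theta}$ and $\|A\|\le L$. Let $\kappa$ be $8r_0$, $\operatorname{tr}Q$ or $0$ in cases (a), (b), (c) respectively. A càdlàg path has only countably many jumps, so the Itô isometry and (3.4) give

$$\mathbb E[Y\mid\mathcal F_s]=0,\qquad\mathbb E\|Y\|^2\le\kappa\int_s^t\varphi\le\kappa\tau. \tag{3.5}$$

For almost every $s$ we have $v_s\in\partial d(X_s,C(s))$ almost surely. For the other values of $s$, and in this step only, replace $v_s$ by any $\mathcal F_s$-measurable selection of that set. Let $B_s$ be the function of Lemma 1 associated with $(C(s),X_s,v_s)$. By $(\mathbf H_2)$,

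$$\begin{aligned}\chi_tD_t^2&\le\chi_s\big(d(X_s+\Delta,C(s))+\ell\big)^2\\ &\le\chi_s\Big(D_s^2+2D_s\big(\langle v_s,\Delta\rangle+\ell\big)+(\|\Delta\|+\ell)^2-B_s(\Delta)\Big).\end{aligned}$$

Taking expectations and using (3.5), we obtain

$$\begin{aligned}\varphi(t)-\varphi(s)+\mathbb E[\chi_sB_s(\Delta)]\le{}&2\,\mathbb E\big[\chi_sD_s(\langle v_s,A\rangle+\ell)\big]\\&+2\,\mathbb E\big[(\|A\|+\ell)^2\big]+2\kappa\int_s^t\varphi.\end{aligned} \tag{3.6}$$

The right-hand side is at most $K\int_s^t\big(1+a+\mathbb E[\chi\|b\|]\big)$, with $K$ independent of $s$ and $t$. Since $B_s\ge0$, the function $\varphi$ is the sum of an absolutely continuous function and a nonincreasing one. It therefore has a finite derivative almost everywhere, and

$$\varphi(t)\le\int_{T_0}^t\dot\varphi\qquad\text{for all } t\in I. \tag{3.7}$$

**Step 2: differentiation.** In case (a) put $c_t(r)=\chi_t\,c(t,X_t,r)$. Fix $s\in]T_0,T[$ with the following properties.

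- The function $\varphi$ is differentiable at $s$.
- The conditions on $v_s$ and $m_s$ hold almost surely.
- The point $s$ is a Lebesgue point of $a$ and of $t\mapsto\chi_tb_t\in L^1(\mathbb P;H)$.
- It is a Lebesgue point of $t\mapsto c_t\in L^2(\mathbb P\otimes\nu;H)$ in case (a), and of $t\mapsto\chi_tD_t\in L^2(\mathbb P)$ in case (b).

Almost every $s$ qualifies, by the differentiation theorem for Bochner integrals. The last two mappings are bounded, so $s$ is also a Lebesgue point for them in the mean square sense.

Let $\tau\downarrow0$. Then $\ell/\tau\to a(s)$ and $A/\tau\to\chi_sb_s$ in $L^1(\mathbb P;H)$. By dominated convergence,

$$\tau^{-1}\mathbb E\|A\|^2\le L\,\mathbb E\|\tau^{-1}A-\chi_sb_s\|+\mathbb E\big[\|A\|\,\|\chi_sb_s\|\big]\longrightarrow0.$$

Dividing (3.6) by $\tau$ thus gives

$$\dot\varphi(s)\le2\,\mathbb E\big[\chi_sD_s\big(a(s)+\langle v_s,b_s\rangle\big)\big]+2\kappa\varphi(s). \tag{3.8}$$

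Because $\dot\varphi(s)$ is finite, it also gives

$$K_s:=\limsup_{\tau\downarrow0}\ \tau^{-1}\,\mathbb E[\chi_sB_s(\Delta)]<\infty. \tag{3.9}$$

**Step 3: short subgradients do not occur.** We claim that

$$\|v_s\|\ge\alpha\quad\text{almost surely on }\{\chi_sD_s>0\}. \tag{3.10}$$

In case (c) this is $(\mathbf H_1)$. In the other two cases we derive it from (3.9).

*Case (b).* Let $\Delta'=\chi_sD_s(W_{s+\tau}-W_s)$. The Itô isometry and the choice of $s$ give $\mathbb E\|\Delta-\Delta'\|^2=o(\tau)$. By Lemma 1(ii), the Cauchy–Schwarz inequality and (3.9),

$$\mathbb E[\chi_sB_s(\Delta')]=o(\sqrt\tau).$$

Let $\mu$ be the centered Gaussian measure with covariance $Q$. The increment of $W$ is independent of $\mathcal F_s$. Hence Fatou's lemma along a sequence $\tau_k\downarrow0$ yields, almost surely,

$$\liminf_{k\to\infty}\ \tau_k^{-1/2}\,\chi_s\int_HB_s(\sqrt{\tau_k}\,D_s\,y)\,\mu(dy)=0. \tag{3.11}$$

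Fix a sample point at which (3.11) holds and $\chi_sD_s>0$. Let $p$ be a nearest point to $X_s$ in $C(s)$, and let $e=(X_s-p)/D_s$, a unit vector. Lemma 1(i) and (iii) give $B_s(h)\ge2D_s\langle v_s-e,h\rangle^+$. Every term of the sequence in (3.11) is therefore at least

$$2D_s^2\int_H\langle v_s-e,y\rangle^+\,\mu(dy)=\sqrt{2/\pi}\ D_s^2\,\|Q^{1/2}(v_s-e)\|.$$

Since $Q$ is injective, $v_s=e$. This proves (3.10) in case (b).

*Case (a).* Let $\Delta'=\int_{]s,s+\tau]\times\Lambda}c_s\,d\tilde\Pi$. As before, $\mathbb E\|\Delta-\Delta'\|^2=o(\tau)$. Fix $r_1\in]0,r_0[$, put $U=[r_1,r_0]$, and write $\Delta'=J+J'$ with

$$J=\int_{]s,s+\tau]\times U}c_s\,d\Pi,\qquad J'=\int_{]s,s+\tau]\times(\Lambda\setminus U)}c_s\,d\tilde\Pi-\tau\int_Uc_s\,d\nu.$$

By (3.4), $\mathbb E\|J'\|^2=O(\tau)$.

Let $\Gamma$ be the event that $\Pi$ has exactly one atom in $]s,s+\tau]\times U$. Its probability is $\tau\nu(U)e^{-\tau\nu(U)}$. The $\sigma$-field $\mathcal F_s$ and the restrictions of $\Pi$ to the two regions above are mutually independent, so $\Gamma$ is independent of $J'$. Consequently

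$$\mathbb E\big[\mathbf 1_\Gamma\|\Delta-J\|^2\big]\le2\,\mathbb E\|\Delta-\Delta'\|^2+2\,\mathbb P(\Gamma)\,\mathbb E\|J'\|^2=o(\tau).$$

Since $\mathbb P(\Gamma)=O(\tau)$, the Cauchy–Schwarz inequality also gives $\mathbb E[\mathbf 1_\Gamma\|\Delta-J\|]=o(\tau)$.

On $\Gamma$ we have $\|J\|\le2$, so that Lemma 1(ii) gives

$$\chi_s|B_s(\Delta)-B_s(J)|\le12\|\Delta-J\|+2\|\Delta-J\|^2.$$

Conditionally on $\Gamma$, the mark of the atom has law $\nu|_U/\nu(U)$ and is independent of $\mathcal F_s$. Using $B_s\ge0$, we obtain

$$\begin{aligned}\mathbb E[\chi_sB_s(\Delta)]&\ge\mathbb E[\mathbf 1_\Gamma\chi_sB_s(J)]-o(\tau)\\&=\tau e^{-\tau\nu(U)}\,\mathbb E\Big[\chi_s\int_UB_s(c_s(r))\,\nu(dr)\Big]-o(\tau).\end{aligned}$$

Divide by $\tau$, let $\tau\downarrow0$, and then let $r_1\downarrow0$. By (3.9) and monotone convergence,

$$\mathbb E\Big[\chi_s\int_0^{r_0}B_s(c_s(r))\,\frac{dr}{r^2}\Big]\le K_s<\infty. \tag{3.12}$$

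Now suppose $\chi_sD_s>0$ and $0<r\le r_0$. Then $c_s(r)=r(p-X_s)$ for some $p\in C(s)$, and $\lambda=\|X_s-p\|$ lies in $[D_s,(1+r^2)D_s]$. By Lemma 1(iii),

$$B_s(c_s(r))\ge D_s^2-\lambda^2+2r\lambda^2-2r\lambda D_s\|v_s\|\ge D_s^2\big(2r(1-\|v_s\|)-3r^2\big).$$

If $\|v_s\|<1$, the inner integral in (3.12) is infinite. This proves (3.10) in case (a).

**Step 4: conclusion.** By (3.10) and the assumption on $m$, almost surely on $\{\chi_sD_s>0\}$,

$$a(s)+\langle v_s,b_s\rangle\le\|v_s\|^2\Big(\frac{a(s)}{\|v_s\|^2}+\frac{\|z_s\|}{\|v_s\|}-m_s\Big)\le0.$$

So (3.8) gives $\dot\varphi\le2\kappa\varphi$ almost everywhere. By (3.7) and Gronwall's lemma, $\varphi\equiv0$. By (3.5), $M_{\cdot\wedge\theta}\equiv0$ almost surely.

Thus, almost surely, $X$ is continuous on $[T_0,\theta]$, and $D$ vanishes at $T_0$ and at the rational points of $[T_0,\theta[$. Assumption $(\mathbf H_2)$ gives

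$$D_t\le D_s+\|X_t-X_s\|+\int_s^ta\qquad(s\le t).$$

It follows first that $D=0$ on $[T_0,\theta]$. If $\theta<T$, the right continuity of $X$ then gives $D<\rho$ on a right neighborhood of $\theta$. Hence $\theta=T$ almost surely on $\{\int_I\|b\|<L\}$.

Letting $L\to\infty$ through the integers, we get $M\equiv0$ and $D\equiv0$ almost surely. The remaining assertions follow from (3.1) and (2.1). $\square$

With deterministic data, case (c) uses no separability and contains Theorems 1 and 2(a) of [14]. It lowers the coefficient $\alpha^{-2}(a+\|z\|)$ required there to $\alpha^{-2}a+\alpha^{-1}\|z\|$. None of the three coefficients in Theorem 1 can be lowered.

**Example 1** Let $H=\mathbb R^2$, $T_0=0$ and $u_0=0$. Take constants $a>0$, $\beta\ge0$, $m\ge0$ and $\alpha\in]0,1]$. Put $z=(0,\beta)$ and

$$C(t)=\{x:\ \sqrt{1-\alpha^2}\,|x_1|+\alpha x_2\ge at\}.$$

Then $d(x,C(t))=(at-\sqrt{1-\alpha^2}\,|x_1|-\alpha x_2)^+$, so $(\mathbf H_2)$ holds. Outside $C(t)$ every subgradient has second coordinate $-\alpha$, so $(\mathbf H_1)$ holds as well. At exterior points with $x_1=0$, the vector $(0,-\alpha)$ is a subgradient.

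Suppose $m<\alpha^{-2}a+\alpha^{-1}\beta$. The arc $u(t)=(0,(m\alpha-\beta)t)$ lies outside $C(t)$ for $t>0$ and satisfies (3.1) with $M=0$. Hence (c) is sharp.

Now take $\alpha=1$ and $m<a+\beta$. A solution of (3.1) which stays in $C(t)$ has $M=0$ for either noise. Its second coordinate is then at most $(m-\beta)t<at$ for $t>0$, a contradiction. Hence (a) and (b) are sharp. $\square$

The noise cannot be replaced by a better choice of deterministic right-hand side.

**Proposition 1** *Let $I=[0,1]$ and $C(t)=\{x\in\mathbb R^n:\|x\|\ge t\}$, which satisfies $(\mathbf H_2)$ with $a=1$. Let $G:I\times\mathbb R^n\rightrightarrows\mathbb R^n$ have nonempty convex compact values, be measurable in $t$ and upper semicontinuous in $x$, and satisfy $G(t,x)\subset k(t)(1+\|x\|)\mathbb B$ with $k\in L^1(I)$. Then $\dot u\in G(t,u)$ has a solution with $u(0)\in C(0)$ and $u(1)\notin C(1)$.*

**Proof.** Under these assumptions every Cauchy problem has a solution on $I$ [10, Section 5]. The multimapping $-G(1-t,x)$ satisfies the same assumptions. Let $w$ solve $\dot w\in-G(1-t,w)$ with $w(0)=0$, and put $u(t)=w(1-t)$. Then $u(0)\in\mathbb R^n=C(0)$ and $u(1)=0\notin C(1)$. $\square$

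We turn to multivalued perturbations. No continuity or convexity of $F$ is required.

**Theorem 2** *Assume $(\mathbf H_2)$ and $F(t,x)\subset(\beta(t)+\gamma(t)\|x\|)\mathbb B$ with $\beta,\gamma\in L^1(I,\mathbb R_+)$. Put $m(t,x)=a(t)+\beta(t)+\gamma(t)\|x\|$. Let $M$ be the noise (3.3), or the noise (3.2) if the sets $C(t)$ are proximinal. Call $X$ a solution of (1.3) when it satisfies (3.1) with $m_t=m(t,X_t)$ and $z_t\in F(t,X_t)$ almost everywhere.*

*(a) Almost every path of any solution of (1.3) is a solution of (1.1).*

*(b) Conversely, let $u$ be a solution of (1.1) such that $-\dot u=m(\cdot,u)v+z$, with Borel mappings $v(t)\in\partial d(u(t),C(t))$ and $z(t)\in F(t,u(t))$ a.e. Then $X=u$ is a solution of (1.3).*

**Proof.** Since $m_t\ge a(t)+\|z_t\|$, assertion (a) follows from Theorem 1. Assertion (b) holds because both noise coefficients vanish on the graph of $C$. $\square$

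Thus the noise discards exactly those solutions of the penalized inclusion which violate the constraint.

# 4 An existence result

In this section $H=\mathbb R^n$. Let $F:I\times H\rightrightarrows H$ be $\mathcal L(I)\otimes\mathcal B(H)$-measurable with nonempty closed values. We assume:

$(\mathbf H_3)$: $d(0,F(t,x))\le\beta(t)+\gamma(t)\|x\|$ for all $(t,x)$, with $\beta,\gamma\in L^1(I,\mathbb R_+)$.

$(\mathbf H_4)$: for each $(t,x)$, either $F(t,\cdot)$ is lower semicontinuous at $x$, or $F(t,x)$ is convex and $F(t,\cdot)$ is graphically closed at $x$.

Graphical closedness at $x$ means that $x_k\to x$, $y_k\to y$ and $y_k\in F(t,x_k)$ imply $y\in F(t,x)$. The mixed semicontinuity of [14, 25] implies $(\mathbf H_4)$. It requires lower semicontinuity on a whole neighborhood of each point with a nonconvex value.

Given $\varepsilon>0$, define $R$ and $\eta$ by the linear equation

$$\dot R=a+2\eta,\qquad\eta=\varepsilon+\beta+\gamma R,\qquad R(T_0)=\|u_0\|. \tag{4.1}$$

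**Theorem 3** *Let $H=\mathbb R^n$, let the sets $C(t)$ be nonempty and closed, and let $F$ be as above. Assume $(\mathbf H_2)$, $(\mathbf H_3)$ and $(\mathbf H_4)$. Then, for every $u_0\in C(T_0)$ and $\varepsilon>0$, problem (1.1) has a solution such that*

$$\|\dot u(t)\|\le a(t)+2\eta(t)\qquad\text{for a.e. } t\in I.$$

This contains [14, Theorem 3] without $(\mathbf H_1)$, with the velocity bound obtained there for $\alpha=1$.

The proof needs two preliminary results. The first says that the unconstrained problem is solvable by Skorokhod's classical compactness method, whatever the size of $m$.

**Proposition 2** *Assume $(\mathbf H_2)$. Let $m,\eta\in L^1(I,\mathbb R_+)$, and let $f:I\times\mathbb R^n\to\mathbb R^n$ be $\mathcal L(I)\otimes\mathcal B(\mathbb R^n)$-measurable with $\|f(t,x)\|\le\eta(t)$. Then, on some filtered probability space, (3.1) has a solution with $m_t=m(t)$ and the noise (3.2) for $Q=\mathrm{Id}$, such that almost surely*

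$$z_t\in\bigcap_{\delta>0}\overline{\mathrm{co}}\,f(t,X_t+\delta\mathbb B)\qquad\text{for a.e. } t. \tag{4.2}$$

**Proof.** After setting $f=0$ on a null set of times, we may assume that $f$ is Borel. Let $\omega_k$ be a standard mollifier supported in $k^{-1}\mathbb B$. Put

$$v^k(t,\cdot)=\nabla d(\cdot,C(t))*\omega_k,\qquad f^k(t,\cdot)=f(t,\cdot)*\omega_k.$$

Consider the equation

$$dX^k_t=-\big(m(t)v^k(t,X^k_t)+f^k(t,X^k_t)\big)dt+d(X^k_t,C(t))\,dW_t,\qquad X^k_{T_0}=u_0.$$

Its drift is bounded by $m+\eta$ and is Lipschitz in $x$ with an integrable constant. Its diffusion coefficient is $1$-Lipschitz with uniform linear growth. It therefore has a strong solution, and $\sup_k\mathbb E\sup_t\|X^k_t\|^4<\infty$.

Let $V^k_t=\int_{T_0}^tv^k(s,X^k_s)\,ds$ and $Z^k_t=\int_{T_0}^tf^k(s,X^k_s)\,ds$. These processes and the drift integrals have a common deterministic modulus of continuity. The increments of the stochastic integrals over $[s,t]$ have fourth moments $O(|t-s|^2)$, uniformly in $k$. So the laws of $(X^k,V^k,Z^k,W)$ are tight in the space of continuous paths.

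By Skorokhod's representation theorem, a subsequence of copies $(X^k,V^k,Z^k,W^k)$ converges uniformly, almost surely, to some $(X,V,Z,W)$. Independence of the Brownian increments from the past passes to the limit. Hence $W$ is a Brownian motion for the usual augmentation of the filtration generated by $(X,V,Z,W)$.

The processes $V$ and $Z$ are absolutely continuous, with progressively measurable derivatives $v$ and $z$. On almost every path, $\dot V^k\to v$ weakly$^*$ in $L^\infty$ and $\dot Z^k\to z$ weakly in $L^1$. Thus the drift integrals converge.

For the stochastic integrals we use [9, Lemma 2.1]. It states that if Wiener processes $W^k$ converge uniformly to $W$ in probability, and integrands $h^k$, predictable for the respective filtrations, converge to a predictable $h$ in $L^2(I)$ in probability, then $\int h^k\,dW^k\to\int h\,dW$ in $L^2(I)$ in probability. It applies because $d(X^k_t,C(t))\to d(X_t,C(t))$ uniformly. We obtain the equation in (3.1) for almost every $t$, and then for all $t$ by continuity.

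Finally, Mazur's lemma, applied path by path, gives for a.e. $t$

$$(v_t,z_t)\in\bigcap_l\overline{\mathrm{co}}\,\big\{(v^k(t,X^k_t),f^k(t,X^k_t)):k\ge l\big\}.$$

This yields (4.2). It also yields $v_t\in\partial d(X_t,C(t))$, since $\partial d(\cdot,C(t))$ is upper semicontinuous with convex compact values and contains the gradient wherever the latter exists. $\square$

The second result is a selection lemma. Let $\mathcal Z$ be the set of points of $\mathbb R^n$ none of whose coordinates is a dyadic rational.

**Lemma 2** *Let $G:I\times\mathbb R^n\rightrightarrows\mathbb R^n$ be $\mathcal L(I)\otimes\mathcal B(\mathbb R^n)$-measurable with nonempty closed values, and suppose $d(0,G(t,x))\le\eta(t)-\varepsilon$. Then $G$ has a measurable selection $g$ with $\|g(t,x)\|\le\eta(t)$, such that $g(t,\cdot)$ is continuous at every $x\in\mathcal Z$ at which $G(t,\cdot)$ is lower semicontinuous.*

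**Proof.** Enumerate the pairs $(O_j,y_j)$ formed by an open dyadic cube and a point of $\mathbb Q^n$. Put $\delta_0=\eta(t)-\varepsilon/2$ and $\delta_k=2^{-k-1}\varepsilon$ for $k\ge1$, so that $\sum_k\delta_k=\eta(t)$.

Fix $(t,x)$ and start with $g_0=0$. Given $g_k$ with $d(g_k,G(t,x))<\delta_k$, look for the least $j$ such that

$$x\in O_j,\qquad\|y_j-g_k\|<\delta_k,\qquad d(y_j,G(t,x'))<\delta_{k+1}\ \text{ for all } x'\in O_j. \tag{4.3}$$

If there is one, put $g_{k+1}=y_j$. Otherwise stop, and let $g(t,x)$ be a nearest point to $g_k$ in $G(t,x)$. If the procedure never stops, let $g(t,x)=\lim_kg_k$. In both cases $g(t,x)\in G(t,x)$, and whenever $g_k$ is defined,

$$\|g(t,x)-g_k\|\le\sum_{i\ge k}\delta_i. \tag{4.4}$$

In particular $\|g(t,x)\|\le\eta(t)$.

By the projection theorem, the last condition in (4.3) defines a Lebesgue measurable set of times. So each $g_k$ is a measurable $\mathbb Q^n$-valued function on a measurable set. For each $y\in\mathbb Q^n$, the set of nearest points to $y$ in $G(t,x)$ has a measurable selection [23, 14.6 and 14.17]. Using these selections when the procedure stops makes $g$ measurable.

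Now let $x\in\mathcal Z$ be a point of lower semicontinuity of $G(t,\cdot)$. Given $g_k$, choose $y\in\mathbb Q^n$ with $\|y-g_k\|<\delta_k$ and $d(y,G(t,x))<\delta_{k+1}$. The last inequality persists on a small open dyadic cube containing $x$. Hence the procedure never stops at $(t,x)$.

Since $x\in\mathcal Z$, the indicator of each $O_j$ is constant near $x$. For each $k$, all points $x'$ close enough to $x$ therefore make the same first $k$ choices as $x$. For such points, (4.4) gives $\|g(t,x')-g(t,x)\|\le2\sum_{i\ge k}\delta_i$. This proves the continuity at $x$. $\square$

**Proof of Theorem 3.**

**Step 1.** Let $P_t$ be the projection onto the ball $R(t)\mathbb B$, and let $\vartheta(t)=(R(t)+t)(1,\dots,1)$. By $(\mathbf H_3)$ and (4.1), Lemma 2 applies to

$$G(t,x)=F\big(t,P_t(x+\vartheta(t))\big).$$

Let $g$ be the resulting selection and put $f(t,x)=g(t,x-\vartheta(t))$. Then $f(t,x)\in F(t,P_tx)$ and $\|f(t,x)\|\le\eta(t)$.

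**Step 2.** Apply Proposition 2 with this $f$ and $m=a+\eta$. By (4.2), $\|z_t\|\le\eta(t)$. Closed subsets of $\mathbb R^n$ are proximinal, so Theorem 1(b) applies.

Choose one sample point at which the conclusions of both results hold. Denote the corresponding paths of $X$ and $z$ by $u(\cdot)$ and $z(\cdot)$. Then $u$ is absolutely continuous, $u(t)\in C(t)$ for all $t$, and for a.e. $t$

$$-\dot u(t)\in N(C(t),u(t))+z(t),\qquad\|\dot u(t)\|\le m(t)+\eta(t)=\dot R(t).$$

In particular $\|u(t)\|\le R(t)$, so $P_tu(t)=u(t)$.

**Step 3.** It remains to show that $z(t)\in F(t,u(t))$ almost everywhere. Every coordinate of $u-\vartheta$ has derivative at most $-1$, and so is strictly decreasing. Hence $u(t)-\vartheta(t)\in\mathcal Z$ for all but countably many $t$. Fix such a $t$ at which (4.2) holds.

Suppose first that $F(t,\cdot)$ is lower semicontinuous at $u(t)$. Then $G(t,\cdot)$ is lower semicontinuous at $u(t)-\vartheta(t)$, so $f(t,\cdot)$ is continuous at $u(t)$. By (4.2), $z(t)=f(t,u(t))\in F(t,u(t))$.

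Otherwise, by $(\mathbf H_4)$, the set $F(t,u(t))$ is convex and contains every cluster value of the bounded mapping $f(t,\cdot)$ at $u(t)$. For each $\delta>0$, this mapping therefore sends a neighborhood of $u(t)$ into the closed convex set $F(t,u(t))+\delta\mathbb B$. By (4.2), $z(t)$ belongs to all these sets, and hence to $F(t,u(t))$. $\square$
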